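# Case-Based Reasoning in Large Social Dilemmas: A Sharp Threshold for the Persistence of Cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when cooperation survives experimentation in a large group of case-based reasoners. Each of $n$ players chooses the action that paid her more when she last used it, and trembles with small probability $\varepsilon$. Players regard all situations as similar, tremble in the same way, and share an aspiration threshold above the payoff of universal defection. We study symmetric $n$-player Prisoner's Dilemmas with smooth payoffs and no ties, and a step-level Tragedy of the Commons. In both, universal defection is the only stochastically stable outcome, but the time needed to settle there undergoes a phase transition. The transition is governed by a single number $r$, which in the linear public goods game is the benefit-to-cost ratio. With unbiased trembles its critical value is exactly 4. If $r>4$, then with high probability the group sustains cycles of cooperation, at an explicitly bounded average rate, for at least $e^{cn}/\varepsilon$ time-steps. If $r<4$, cooperation collapses within $O(1/\varepsilon+\log n)$ time-steps; in the Prisoner's Dilemma this is proved for $\varepsilon$ small compared with $n^{-2}$. We also give the critical value for every bias of the trembles.

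## 1 Introduction

This paper concerns social dilemmas played by many individuals who learn from their own experience. In such dilemmas everyone prefers general cooperation to general defection, but each individual is tempted to defect. A central question in learning game theory is whether simple players, who neither anticipate nor punish each other, can keep cooperating.

Izquierdo et al. (2004) found that case-based reasoners often lock in to cooperative outcomes. Izquierdo and Gotts (2006) then let the players experiment occasionally, and found that cooperation in the two-player Prisoner's Dilemma fades as trembles accumulate. It is natural to expect the same in a large group, where no individual has a noticeable effect on anyone else.

We show that this expectation holds only below a sharp threshold. Let $\kappa$ be the smallest proportion of players who can improve on universal defection by cooperating together, and let $r=1/\kappa$. We consider identical players who treat all situations as similar and are dissatisfied with universal defection. The games are symmetric Prisoner's Dilemmas with smooth payoffs and no ties, and a step-level Tragedy of the Commons. For rare, unbiased trembles the results are as follows.

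- If $r>4$, the group goes through a number of cooperative booms that is exponential in its size. During this time almost every outcome Pareto dominates universal defection, although each player experiments exponentially many times.
- If $r<4$, cooperation collapses after a bounded number of booms. For the Prisoner's Dilemma this assumes that $n^2\varepsilon$ is small.

The reason is that trembles have two effects. They wear down the current boom, by showing cooperators that defection pays more. They also recruit the next boom, by showing defectors that cooperation pays more than universal defection. The threshold is the point at which recruitment can just make up for the losses.

## 2 Case-based reasoning in social dilemmas

A case-based reasoner judges an action by what happened when she used it in a similar situation. When all situations look alike and only the latest case is retrieved, the rule is closely related to those of Sarin and Vahid (1999) and Huck and Sarin (2004). It is also myopic $\varepsilon$-greedy Q-learning with learning rate one. Under such rules an action that once did badly is avoided, so the bad impression is rarely corrected. Denrell and March (2001) call this the hot stove effect.

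For two players, the stochastic stability of defection (in the sense of Young 1993) was found by Izquierdo and Gotts (2006). It has been studied for Q-learners by Waltman and Kaymak (2007) and Dolgopolov (2024). Xu and Zhao (2026) extend it to two-player Bertrand-style games. They observe that convergence can be extremely slow, and estimate its duration with a model fitted to simulations.

The closest precedent for our mechanism is due to Banchio and Mantegazza (2022). They show, in a continuous-time approximation, that the estimates of two Q-learners can become synchronised and produce cycles of cooperation and defection. Nax and Perc (2015) obtain positive contributions to public goods from a different rule, directional learning. Kreindler and Young (2013) establish a threshold between fast and slow equilibrium selection, for logit responses in coordination games.

To our knowledge, no threshold for the lifetime of cooperation had been established for case-based reasoners. The threshold found here concerns the exact stochastic process, and it applies even when defection is strictly dominant.

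## 3 The model

In each time-step (step, for short), each of $n$ players cooperates (C) or defects (D). The *level* $x_t$ of step $t$ is the proportion of cooperators. At level $x$, cooperators receive $\pi_C(x)$ and defectors receive $\pi_D(x)$. We consider two families of games, indexed by $n$.

- **Prisoner's Dilemma (PD).** Fix continuously differentiable functions $f<g$ on $[0,1]$ with positive derivatives and $f(1)>g(0)$. The payoffs $\pi_C$ and $\pi_D$ are strictly increasing and uniformly within $O(1/n)$ of $f$ and $g$. No value of $\pi_C$ equals a value of $\pi_D$. Define $\kappa$ by $f(\kappa)=g(0)$.
- **Tragedy of the Commons (TC).** Fix $\kappa\in(0,1)$ and $B>1$. Defectors receive $B$ if $x\ge\kappa$ and $0$ otherwise, and $\pi_C=\pi_D-1$. This is the many-player game of Izquierdo et al. (2004).

In both cases put $r=1/\kappa$. Let $\kappa_n$ be the smallest level at which $\pi_C$ exceeds $\pi_D(0)$. Then $\kappa_n\to\kappa$, and $n\kappa_n$ is the size of Schelling's (1973) minimal viable coalition. Throughout, $n$ is large.

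The linear public goods game is the PD with $\pi_C(x)=rx-1$ and $\pi_D(x)=rx$; it has no ties if $r$ is irrational. Another example is a generic two-player Prisoner's Dilemma in which each player uses one action against all the others and receives the average payoff. There $r=(\text{Reward}-\text{Sucker})/(\text{Punishment}-\text{Sucker})$.

The players are those of Izquierdo and Gotts (2006) with memory parameter zero, so all situations look similar. They share a fixed aspiration threshold $AT$, with $AT>g(0)$ in the PD and $AT>0$ in the TC. Their rule can be written as follows.

- Player $i$ attaches to each action $a$ a value $v_i(a)$. This is the payoff she obtained when she last chose $a$, or $AT$ if she has never chosen it.¹
- In the first step she intends each action with probability $1/2$, independently of the others. Afterwards she intends the action with the higher value.
- In every step she has a *C-tremble* with probability $\varepsilon q$ and a *D-tremble* with probability $\varepsilon(1-q)$, and then plays C or D respectively. Otherwise she plays as intended. Trembles are independent across players and steps, and $q\in(0,1)$ is fixed.

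Write $\delta=\varepsilon(1-q)$ and $\rho=q/(1-q)$. Trembles are unbiased when $\rho=1$.

We always have $v_i(D)\ge\pi_D(0)$. A player with $v_i(C)<\pi_D(0)$ is called *discouraged*: she will not cooperate again unless she trembles. Cooperation *collapses* at the first step $T$ after which everyone is discouraged. Everyone then stays discouraged until at least $n\kappa_n$ players tremble at once.

¹ If $AT$ coincides with a payoff, lower it very slightly. This implements the convention that a payoff equal to $AT$ is satisfactory, and it rules out ties after the first step.

## 4 Results and Discussion

We begin with an informal account of the dynamics. Suppose that nearly everyone has just defected, and that a proportion $u>\kappa$ of the players are not discouraged. These players switch to C together and find it better than their last experience of D. Each keeps cooperating until a tremble corrects that impression, so the level decays like $ue^{-\delta t}$.

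When the level reaches $\kappa$, the remaining cooperators give up together, possibly discouraged. Those who left earlier still remember good payoffs from C. So do the formerly discouraged players who tried C during the boom. These two groups start the next boom, whose size is therefore at least about

$$\Phi(u)=1-\kappa-(1-u)(\kappa/u)^\rho .$$

The average level during a boom of size $u$ is the increasing function

$$\ell(u)=\frac{u-\kappa}{\ln(u/\kappa)} .$$

On $[\kappa,1]$ the map $\Phi$ is increasing and strictly concave, with $\Phi(\kappa)=0$ and $\Phi(1)=1-\kappa$. Substituting $z=\kappa/u<1$ gives

$$\Phi(u)-u=\kappa(1-z^\rho)\Big(r-\frac1z-\frac1{1-z^\rho}\Big).$$

We therefore define

$$r^*=\min_{0<z<1}\Big(\frac1z+\frac1{1-z^\rho}\Big)>2 .$$

If $r<r^*$, then $\Phi(u)<u$ on $[\kappa,1]$. If $r>r^*$, then $\Phi$ has two fixed points $u_-<u^*<1-\kappa$, and $\Phi(u)>u$ exactly between them. For unbiased trembles,

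$$\Phi(u)=1-\frac{\kappa}{u},\qquad r^*=4,\qquad u^*=\frac{1+\sqrt{1-4/r}}{2}.$$

### 4.1 Transient Dynamics

**Theorem 1.** Fix a PD or TC family, $q$ and $AT$ as in Section 3, and let $\xi>0$. There are positive constants $\varepsilon_0,c,L,n_0$ such that the following holds for all $n\ge n_0$.

**(a)** Let $r>r^*$ and $0<\varepsilon\le\varepsilon_0$. With probability at least $1-e^{-cn}$, we have $T>e^{cn}/\varepsilon$, and in every run of at least $L/\varepsilon$ consecutive steps among the first $e^{cn}/\varepsilon$:

- the average level lies in $[\ell(u^*)-\xi,\ \ell(1)+\xi]$, and in the TC it is within $\xi$ of $\ell(u^*)$;
- in all but a proportion $\xi$ of the steps, every player receives more than $\pi_D(0)$.

**(b)** Let $r<r^*$. Let $0<\varepsilon\le\varepsilon_0$ in the TC, and $0<\varepsilon\le\varepsilon_0/n^2$ in the PD. With probability at least $1-\xi$, we have $T\le L/\varepsilon+\ln n$.

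The transition is discontinuous. With unbiased trembles, the bounds on the cooperation rate are:

| $r$ | just above 4 | 5 | 10 |
|---|---|---|---|
| $\ell(u^*)$ | 0.36 | 0.41 | 0.36 |
| $\ell(1)$ | 0.54 | 0.50 | 0.39 |

The informal account leaves out two difficulties, both in the PD. First, as the level falls, defectors keep returning to C because their old payoffs from it look attractive again. These returns feed back on the level, and we must show that they stay small (Lemma 1). Second, whether the last cooperators of a boom rejoin the next one can depend on the action of a single player (Lemma 3).

A state is *primed*, with reference payoff $w\ge\pi_D(0)$, if every player who intends C has $v_i(D)=w$ and every other player has $v_i(C)\le w$. For such a state:

- $S$ is the set of players who intend C, and $u=|S|/n$ is the *size* of the state;
- $\theta\ge\kappa_n$ is the smallest level at which $\pi_C$ exceeds $w$ (infinite if there is none);
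- the state is *viable* if $u\ge\theta-\sqrt\varepsilon$, and *grounded* if $w=\pi_D(0)$.

A *bust* is a step whose level $d$ is below $\kappa_n$. Everyone who cooperates in a bust is discouraged, so the state after it is primed with $w=\pi_D(d)$. Let $\Phi_\theta$ be $\Phi$ with $\theta$ in place of $\kappa$.

In the PD, the assumptions on $f$ and $g$ give constants $\gamma\in(0,\kappa/4)$ and $A$ with two properties.

**(P1)** If $\pi_C(x)>\pi_D(y)$, then $x\ge y+4\gamma$.

**(P2)** For $y<y'$, the levels $x$ with $\pi_D(y)<\pi_C(x)<\pi_D(y')$ lie in an interval of length $A(y'-y+1/n)$.

**Lemma 1.** For every $\zeta>0$ there is $c>0$ such that the following holds for all small $\varepsilon$ and large $n$. Start from any viable primed state and number the subsequent steps $1,2,\dots$. Let $\tau$ be the first step with $x_\tau<\theta$. Put $\tau'=\tau$ in the TC and $\tau'=\tau+1$ in the PD. With probability at least $1-e^{-cn}$:

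1. $|\delta\tau-\ln(u/\theta)|\le\zeta$, and $|x_t-ue^{-\delta t}|\le\zeta$ for $1\le t\le\tau$.
2. Step $\tau'$ is a bust, and in the PD its level is at most $\zeta$.
3. The size $u'$ after that bust is at least $\Phi_\theta(u)-\zeta$. If the starting state is grounded, it is also at most $\Phi_\theta(u)+\zeta$.

We call steps $1,\dots,\tau'$ a *cycle*.

*Proof.* Let $S_t$, the *base*, consist of the members of $S$ with no D-tremble in $[1,t]$, and let $b_t=|S_t|/n$. Put $H=\lceil\delta^{-1}\ln(8/\kappa)\rceil+2$. For $\eta>0$, let $E_\eta$ be the event that:

- every interval $J\subseteq[1,H]$ contains at most $n(\varepsilon|J|+\eta)$ trembles;
- $|b_t-ue^{-\delta t}|\le\eta$ for all $t\le H$;
- for all $t\le H$, the number of players outside $S$ with no C-tremble in $[1,t]$ is within $\eta n$ of $n(1-u)e^{-\rho\delta t}$.

The cumulative counts involved are binomial with mean $O(n)$, and they are monotone in $t$. For fixed $\eta$ and small $\varepsilon$, it is thus enough to control them at a bounded number of times. Chernoff's bound gives $\Pr(E_\eta)\ge1-e^{-cn}$ for large $n$, uniformly in $\varepsilon$.

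The rest of the proof is deterministic. Take any sequence of starting states and realisations satisfying $E_\eta$, with $\eta\to0$, $\varepsilon\to0$ and $n\to\infty$. It suffices to prove the three assertions with $o(1)$ in place of $\zeta$. Along the sequence, call an interval $J$ *short* if $\varepsilon|J|\to0$, and call a set of players *negligible* if it has $o(n)$ members. Over a short interval in $[1,H]$, the tremblers are negligible and $b_t$ changes by $o(1)$.

Members of $S_t$ cooperate in step $t$ for every $t\le\tau$. They intend C in step $t+1$ if $t<\tau$, and D if $t=\tau$. Let $N_t$ be the set of players outside $S_t$ who intend C in step $t+1$, so that $N_0=\emptyset$. For $1\le t\le\min(\tau,H)$, the excess $e_t=x_t-b_t$ satisfies

$$0\le e_t\le |N_{t-1}|/n+o(1).\tag{1}$$

*Returns to cooperation in the TC.* Let $1\le t<\tau$, and take a player outside $S_t$ who did not tremble in step 1. She has defected during $[1,t]$, so $v_i(D)=B$, whereas $v_i(C)\le B-1$. Hence all these sets $N_t$ lie within the negligible set of step-1 tremblers. By (1), $e_t=o(1)$ for $t\le\min(\tau,H)$. Since $b_{H-2}\le\kappa/8+o(1)$, we get $\tau\le H-2$.

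*Returns to cooperation in the PD.* Let $t^*$ be the largest $t\le\min(\tau,H-2)$ such that $e_s\le\gamma$ and $b_s\ge\theta-\gamma$ for all $s\in[1,t]$. Viability and (1) give $t^*\ge1$. For $1\le t\le t^*$, (P1) gives $\pi_D(x_t)>\pi_C(\theta)>w$.

Consider $i\in N_t$, with $1\le t\le t^*$, who did not tremble in step 1. She has defected during $[1,t]$, so $v_i(D)\ge\pi_D(b_t)$. Had she cooperated in step $t$, at level at most $b_t+\gamma$, she would now intend D by (P1). So she defected in step $t$, and $v_i(C)>\pi_D(x_t)>w$.

She must also have cooperated during $[1,t-1]$. If she is in $S$, she did so in step 1; otherwise she started with $v_i(C)\le w$. Let $s$ be the last step before $t$ in which she cooperated. By (P1) and $e_s\le\gamma$,

$$\pi_C(x_s)>\pi_D(x_t),\qquad b_s\ge b_t+3\gamma.\tag{2}$$

In particular, $N_1$ contains only step-1 tremblers.

Write $N(J)=\bigcup_{t\in J}N_t$. We prove the following statement by downward induction on $y$:

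> $Q(y)$: the set $N(J)$ is negligible for every short interval $J\subseteq[1,t^*]$ on which $b_t\ge y$.

It is vacuous for $y>1$. Assume $Q(y)$. By (1), $e_s=o(1)$ uniformly over the steps $s\le t^*$ with $b_s\ge y$. Let $J\subseteq[1,t^*]$ be a short interval on which $b_t\ge y-\gamma$.

Suppose first that there is a step $p\ge1$ with

$$p<\min J,\qquad \varepsilon(\min J-p)\to0,\qquad x_p\le\min_{t\in J}x_t+o(1).\tag{3}$$

Take $t\in J$ and $i\in N_t$ who trembled in neither step 1 nor step $p+1$, and let $s$ be as in (2). Then $b_s\ge y$. Also $s<p$, because $b_p=b_t+o(1)$. Thus $i$ defected in step $p$ and intended to defect in step $p+1$, which gives

$$\pi_D\big(\min_{t\in J}x_t\big)<\pi_C(x_s)<\pi_D(x_p).$$

By (P2) and (3), this confines $x_s$ to an interval of length $o(1)$ that does not depend on $i$ or $t$. Now $x_s=ue^{-\delta s}+o(1)$ and $x_s\ge\kappa/2$. So all these steps $s$ lie in one short interval $J'$ on which $b_s\ge y$.

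Player $i$ cooperated in step $s$ and defected in step $s+1$. If she trembled in neither, she was outside $S_s$, hence outside $S_{s-1}$, and so she belongs to $N_{s-1}$. Apart from negligibly many tremblers, $N(J)$ is therefore contained in $N(J'-1)$, which is negligible by $Q(y)$.

It remains to find $p$ satisfying (3). Since $N_1$ is negligible, we may assume $\min J\ge2$. Put $W=\lceil\varepsilon^{-1/2}\rceil$. It is enough to find $p$ among the $W+1$ steps before $J$ with $e_p=o(1)$, for then $x_p=b_t+o(1)\le x_t+o(1)$ throughout $J$.

If $\min J\le W+2$, take $p=1$. Otherwise, the $W$ differences $x_{m-1}-x_m$ with $\min J-W-1\le m\le\min J-2$ sum to at most 1. One of them is at most $1/W$. For that $m$, the interval $\{m\}$ and the step $m-1$ satisfy (3), so $N_m$ is negligible by the case just treated. By (1), $p=m+1$ will do. This proves $Q(y-\gamma)$.

After finitely many repetitions we obtain $Q(0)$. Suppose that $t^*<\tau$. Then $b_{t^*}\ge\theta-o(1)$, so $t^*<H-2$. Moreover $b_{t^*+1}\ge\theta-o(1)$ and $e_{t^*+1}=o(1)$, contradicting the maximality of $t^*$. Hence $t^*=\tau$.

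*The three assertions.* In both games we now have $x_t=ue^{-\delta t}+o(1)$ up to step $\tau$. The definition of $\tau$, together with viability if $\tau=1$, gives $ue^{-\delta\tau}=\theta+o(1)$. This proves assertion 1. In the TC, $\theta=\kappa_n$, so step $\tau$ is a bust. In the PD, $x_{\tau+1}\le|N_\tau|/n+o(1)=o(1)$. This proves assertion 2.

Let $Y$ consist of $S\setminus S_\tau$ and the players outside $S$ who had a C-tremble in $[1,\tau]$. Then

$$|Y|/n=u-\theta+(1-u)\big(1-(\theta/u)^\rho\big)+o(1)=\Phi_\theta(u)+o(1).$$

The state after step $\tau'$ has threshold $\theta'=\kappa+o(1)\le\theta+o(1)$. By assertion 1 there is a short interval $J=[t_0,\tau']$ such that $x_s\ge\theta'$ for $1\le s<t_0$. Remove from $Y$ those who trembled in step 1 or in $J$, and those in some $N_{t-1}$ with $t\in J$. The removed set is negligible. Each remaining player has cooperated during the cycle and defects throughout $J$. Her last cooperation was thus at a level of at least $\theta'$, so she intends C after the bust. This gives the lower bound on $u'$.

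If the starting state is grounded, the players outside $S$ start discouraged, and the members of $S_\tau$ become discouraged in step $\tau$. Nobody recovers in a bust. So only members of $Y$ can intend C after step $\tau'$, which gives the upper bound. ∎

For a given small $\zeta$, call a bust *regular* if the game is the TC or the level is at most $\zeta$. The state after a regular bust has $\theta=\kappa+O(\zeta)$ for large $n$. The next lemma shows that the cycles start by themselves.

**Lemma 2.** Fix a small $\zeta>0$, let $\varepsilon$ be small, and start with no cases. With probability at least $1-e^{-cn}$ there is a regular bust within $O(1/\varepsilon)$ steps. If $\kappa<1/2$, this bust can be chosen so that the size after it is at least $1-\kappa$.

*Proof.* Outside an event of exponentially small probability, $x_1$ is as close to $1/2$ as we wish, and the proportion of tremblers in steps 2 and 3 is as small as we wish. There are three possibilities.

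- If $AT<\pi_C(x_1)$, everyone intends to repeat her action. The state is primed with $w=AT$ and viable, so Lemma 1 applies.
- If $\pi_C(x_1)<AT<\pi_D(x_1)$, everyone intends D, and step 2 is a regular bust.
- If $\pi_D(x_1)<AT$, everyone intends to switch, so $x_2$ is also close to $1/2$. In the PD, (P1) shows that all who did not tremble in step 2 then intend D. The same holds in the TC unless a bust has already occurred. So there is a regular bust by step 3.

In the TC take the first bust. Everyone who defects in it has $v_i(C)\in\{AT,B-1\}$, and so intends C afterwards.

In the PD with $\kappa<1/2$, all levels before the bust exceed $\kappa$ by a fixed margin. (In the first possibility they are at least $\theta-O(\zeta)$, and $\theta-\kappa$ is bounded away from zero because $AT>g(0)$.) Everyone who defects in the bust thus has $v_i(C)$ above $g(0)$ by a fixed margin, and again intends C afterwards.

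In both games the size is one minus the level of the bust, and so at least $1-\kappa$. ∎

*Proof of Theorem 1(a).* Since $r>r^*>2$, we have $\kappa<1/2$. Choose $u_0\in(u_-,u^*)$ with $\ell(u_0)>\ell(u^*)-\xi/2$. As $\Phi(u_0)>u_0$, we can choose $\zeta$ so small that, after any regular bust, $\theta<(\kappa+u_0)/2$ and

$$\Phi_\theta(u)-\zeta\ge u_0\qquad\text{for all }u\in[u_0,1].$$

Lemma 2 supplies a regular bust that leaves size at least $1-\kappa>u_0$. By Lemma 1 and the strong Markov property, each such bust is followed by a cycle ending in another one, except with probability $e^{-c'n}$ for some $c'>0$. A union bound shows that the first $\lceil e^{c'n/2}\rceil$ cycles all behave in this way, except with exponentially small probability.

Each of these cycles lasts $\Theta(1/\varepsilon)$ steps, so together they cover $e^{cn}/\varepsilon$ steps for a suitable $c$. There is no collapse meanwhile: every step either has level at least $\kappa_n$ or leaves the starters of the next cycle undiscouraged.

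A cycle of size $u$ has average level $\ell(u)+O(\zeta+\varepsilon)$. In all its steps except at most two, the level is at least $\theta$, so everyone receives more than $\pi_D(0)$. Any run consists of whole cycles and $O(1/\varepsilon)$ other steps. Taking $\zeta$ and $\varepsilon_0$ small and $L$ large gives the claims common to both games.

In the TC every bust leaves a grounded state, so $|u'-\Phi(u)|\le2\zeta$. Choose $u_1>u^*$ with $\ell(u_1)<\ell(u^*)+\xi/2$. The map $\Phi$ is increasing and lies strictly below the diagonal on $[u_1,1]$. For small $\zeta$, the size therefore enters $[u_0,u_1]$ after a bounded number of cycles and stays there. This gives the sharper claim for the TC. ∎

For the converse in the PD we need grounded states, and hence busts in which nobody at all cooperates.

**Lemma 3.** In the PD there is $p_0>0$ such that, if $n$ is large and $n^2\varepsilon$ is small, a cycle from any viable primed state ends in a bust of level 0 with probability at least $p_0$.

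*Proof.* Write $\pi[j]$ for $\pi(j/n)$, and put $j_0=\theta n-1$. As $\sqrt\varepsilon<1/n$, viability means $|S|>j_0$. Let $\mathcal G$ be the event that the conclusions of Lemma 1 hold with a sufficiently small $\zeta$, that nobody trembles in steps 1 and 2, and that any two trembles in $[1,H]$ are at least three steps apart. It fails with probability at most $e^{-cn}+O(n^2\varepsilon)$.

We first describe play on $\mathcal G$. A player's *record* is the number of cooperators in the step in which she last cooperated. Call the state *calm at $j$* if the base has $j>j_0$ members, who intend C, and every other player has $v_i(C)<\pi_D[j]\le v_i(D)$. The state after step 1 is calm. Only two events matter in a calm state.

- A player outside a base of size $j$ has a C-tremble. She acquires the record $j+1$, and the state remains calm by (P1).
- A D-tremble reduces the base from $j+1$ to $j$. The trembler leaves with the record $j+1$. The players outside the base who now intend C are those with a record, acquired in this cycle, in
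$$K_j=\{m:\ \pi_D[j]<\pi_C[m]<\pi_D[j+1]\}.$$
Let $X_j$ be their number. If $j>j_0$, they cooperate in the next step and acquire the record $j+X_j$. Lemma 1 gives $X_j\le\gamma n$, so by (P1) the state is then calm at $j$. If $j=j_0$, the base gives up, and the next step is a bust of level $X_{j_0}/n$.

We must show that $X_{j_0}=0$ with probability bounded below. Set $X_j=0$ for $j\ge|S|$, and set every $X_j=0$ outside $\mathcal G$.

Let $G_h$ count the steps that contain a tremble and begin with base size $h$. For $h>j_0$, each such step reduces the base with probability bounded away from zero. So $G_h$ is dominated by a fixed geometric variable. The description above gives

$$X_j\le Z_j:=\sum_{h:\ h+1\in K_j}(G_h+1)+\sum_{h:\ h+X_h\in K_j}X_h,$$

where $j_0<h\le|S|$. By (P2), $K_j$ is an interval containing a bounded number of integers. By (P1), its elements are at least $j+4\gamma n$. Hence only indices $h\ge j+3\gamma n$ contribute.

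Boundedly many indices in the second sum can lie in $K_j$. An index at distance $d\ge1$ below $K_j$ contributes only if $X_h\ge d$, and then it contributes at most $X_h^3/d^2$. For every $a\ge1$, Minkowski's inequality yields

$$\|Z_j\|_a\le C_a\Big(1+\max_{h\ge j+3\gamma n}\|X_h\|_{3a}^3\Big).$$

The recursion has depth at most $1/\gamma$, so every moment of $Z_j$ is bounded uniformly in $j$, $n$ and the starting state. In particular there is a constant $M$ with $\Pr(Z_{j_0}\le M)\ge3/4$.

On $\mathcal G$, players outside the base acquire records in $K_{j_0}$ only while the base has at least $j_0+3\gamma n$ members. If $|S|$ is smaller than this, then $X_{j_0}=0$ and we are done. Otherwise let $\sigma$ be the first step at which the base has at most $j_0+2\gamma n$ members. Let $F$ be the set of players outside the base whose record after step $\sigma$ is in $K_{j_0}$. On $\mathcal G$ we have $|F|\le Z_{j_0}$, so $\Pr(|F|\le M)\ge1/2$.

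Given any history up to $\sigma$ with $|F|\le M$, all members of $F$ have a C-tremble in the next $\lfloor\gamma/\delta\rfloor$ steps with probability at least $(1-e^{-\rho\gamma/2})^M$. On $\mathcal G$ these steps precede $\tau$, because

$$\delta(\tau-\sigma)\ge\ln(1+2\gamma)-O(\zeta+1/n)>\gamma.$$

The trembles then erase all the records in $K_{j_0}$ held outside the base, and no new ones are acquired. So the bust has level 0. Allowing for the failure of $\mathcal G$, we may take $p_0=\frac14(1-e^{-\rho\gamma/2})^M$. ∎

*Proof of Theorem 1(b).* Since $r<r^*$, there is $\beta>0$ with $\Phi(u)\le u-3\beta$ on $[\kappa,1]$. Take $\zeta\le\beta$ small. By Lemma 1, a cycle from a viable grounded state reduces the size by at least $\beta$, except with exponentially small probability. By Lemma 2, we may start from a regular bust.

In the TC every bust leaves a grounded state. After at most $\lceil1/\beta\rceil$ cycles, the size is thus below $\kappa_n-\sqrt\varepsilon$. With probability at least $1-\sqrt\varepsilon$, the next step has fewer than $\sqrt\varepsilon\,n$ trembles. It is then a bust that leaves fewer than $\sqrt\varepsilon\,n$ players undiscouraged.

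With probability tending to one, each of the following $\lceil\ln n\rceil$ steps has fewer than $\kappa n/2$ trembles, and so is also a bust. A player stays undiscouraged through them only if she has a D-tremble in each. The probability that anyone does is at most $n\delta^{\ln n}\to0$. This settles the TC.

In the PD, consider first a regular bust of level $d$ that leaves a state which is not viable. Suppose that nobody trembles in the next $n+3$ steps, which fails with probability $O(n^2\varepsilon)$. The next level is $u<\theta$, and there are three possibilities.

- If $d=0$, everyone is discouraged after that step.
- If $u<d$, that step is a regular bust of lower level.
- If $u\ge d>0$, everyone then intends D, so a bust of level 0 follows.

Within these $n+3$ steps we therefore reach either collapse or a viable state following a regular bust.

Define a *round* as a cycle together with this continuation when it is needed. A round proceeds as described, and lasts $O(1/\varepsilon)$ steps, except with probability $e^{-cn}+O(n^2\varepsilon)$. By Lemma 3, its cycle ends at level 0 with conditional probability at least $p_0$.

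Put $m=\lceil1/\beta\rceil+2$. Any $m$ consecutive rounds whose cycles end at level 0 force a collapse. Indeed, after the first of them the state is grounded, and each further cycle reduces the size by $\beta$. The probability of no collapse within $jm$ rounds is therefore at most

$$(1-p_0^m)^j+jm\big(e^{-cn}+O(n^2\varepsilon)\big).$$

Choose $j$ large, and then $n_0$ large and $\varepsilon_0$ small. ∎

### 4.2 Long-run behaviour

Stochastic stability does not distinguish between the two sides of the threshold.

**Proposition 1.** In either family, for every sufficiently large fixed $n$, universal defection is the only stochastically stable outcome.

*Proof.* We compare the times needed to enter and to leave collapse, in the manner of Ellison (2000). As long as a player does not tremble, the smaller of her two values never rises, and it falls whenever her intention changes. Without trembles, play therefore comes to rest. Whenever it is at rest with some cooperator, let the highest-numbered cooperator have a D-tremble. We claim that this procedure ends.

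In the TC, the trembles remove cooperators one at a time until the reward is lost. That discourages $n\kappa_n-1\ge1$ more players, and nobody recovers during the procedure. So it ends.

In the PD, suppose that it does not end, and let $i$ be the lowest-numbered player who trembles infinitely often. Eventually the lower-numbered players keep fixed actions, with $j$ of them cooperating. At a later tremble of $i$ we have $v_i(C)=\pi_C((j+1)/n)$, and from then on $v_i(D)\ge\pi_D(j/n)$. By (P1) she never cooperates again, a contradiction.

At rest with no cooperators, everyone is discouraged. There are finitely many states, and the process follows the procedure with probability bounded below as $\varepsilon\to0$. So the expected time to collapse is $O(1/\varepsilon)$ from every state, with a constant depending on $n$. Leaving collapse has probability $O(\varepsilon^2)$ per step. The long-run proportion of time outside collapse is thus $O(\varepsilon)$. ∎

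This conclusion relies on the players never meeting a new situation. Suppose instead that after each step, independently with probability $\omega$, the situation changes to one that all players regard as unprecedented, so that they start again with no applicable cases. Even if this is far rarer than a tremble, the threshold now governs the long run.

**Corollary 1.** In either family, let $n\to\infty$ with $n^2\varepsilon\to0$, $\omega/\varepsilon\to0$ and $\ln(\varepsilon/\omega)=o(n)$. If $r<r^*$, the long-run cooperation rate tends to 0. If $r>r^*$, its limit points lie in $[\ell(u^*),\ell(1)]$, and in the TC it tends to $\ell(u^*)$.

*Proof.* By the renewal-reward theorem, the rate is $\omega\,\mathbb E\sum_{t\le G}x_t$, where $G$ is geometric with mean $1/\omega$ and independent of play. The variables $\omega G$ are uniformly integrable. For fixed $L$ and $c$, we have $L/\varepsilon\le G\le e^{cn}/\varepsilon$ with probability tending to one. For $r>r^*$ the claim thus follows from Theorem 1(a).

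For $r<r^*$, Theorem 1(b) gives $\omega T\to0$ in probability. The probability of leaving collapse before $G$ is at most $2^n\varepsilon^{n\kappa_n}/\omega\to0$. During collapse, only tremblers cooperate. ∎

## 5 Conclusions

This paper has shown that the lifetime of cooperation among many identical case-based reasoners has a sharp threshold, in symmetric Prisoner's Dilemmas without ties and in a step-level Tragedy of the Commons. The payoffs matter only through the size of the minimal viable coalition. With rare, unbiased trembles and aspirations above the payoff of universal defection, cooperation lasts exponentially long if less than a quarter of the group can gain by cooperating together. It collapses quickly if more than a quarter is needed, provided in the Prisoner's Dilemma that $n^2\varepsilon$ is small.

The cooperation found here requires no reciprocity and no observation of other players. Unlike stochastic stability, it depends on the direction in which players experiment, through the formula for $r^*$.

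Several questions remain open. We have not treated the critical case $r=r^*$, nor collapse in the Prisoner's Dilemma when $n^2\varepsilon$ is not small. The proof for that game uses the fact that the last cooperators give up simultaneously, so it does not cover tied or heterogeneous payoffs. The transient behaviour of large groups whose members distinguish situations by past play is also left for future work.
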